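# How Many Workers Can Natural Compression Average?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural compression rounds a number at random to a neighbouring power of two. It was designed so that a network switch can add compressed gradients and compress the sum again. We ask what remains of the benefit of averaging over $n$ workers when this is done at every hop of a network. On a ring with symmetric noise, the result has the variance of an exact average over only $(\frac{16}{3}+o(1))\kappa\log_2 n$ workers, where $\kappa$ depends on the noise law and equals $\pi/2$ for Gaussian noise. No topology is asymptotically worse, so a law of large numbers holds for every order of summation. If $m$ mantissa bits are kept, the worst-case effective number of workers is of order $4^m\log(1+n/4^m)$, uniformly in $m$ and $n$. For the best tree of fan-in $k$ it is $n^{1-\Theta(4^{-m}/\log k)}$, up to a constant factor. Linear speedup therefore takes $\frac12\log_2 n$ mantissa bits on a ring and $\frac12\log_2\log_2 n$ on the best binary tree, up to additive constants. We also obtain a convergence rate for distributed SGD that holds on every topology.

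## 1 Introduction

Data-parallel training solves problems of the form

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where worker $i$ can compute a stochastic gradient $g_i$ of $f_i$. Averaging $n$ independent gradients divides their variance by $n$. This is the source of the *linear speedup* of distributed SGD.

Horváth et al. (2019) introduced *natural compression* $\mathcal C_{\rm nat}$, which transmits only a sign and an exponent and increases the second moment by a factor of at most $9/8$. Motivated by in-network aggregation, they applied it both at the workers and at one master, and proved that linear speedup survives. In a larger network, a gradient meets many such masters on its way to the root. We ask *how many workers the resulting average is worth*.

**Multi-hop Aggregation.** The composition theorem of Horváth et al. charges a factor $9/8$ per hop. Xin et al. (2023), who use natural compression inside all-reduce, obtain in this way a loss of at most $n^{0.17}$ on a balanced binary tree. On a ring the same argument gives a loss exponential in $n$. Wu et al. (2022) discuss the damage done by cascaded compression, and Han et al. (2026) compare ring and butterfly topologies heuristically and by experiment.

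**Rounding Error Analysis.** Natural compression is stochastic rounding with no mantissa. For relative precision $u$, Higham and Mary (2020) showed, to first order in $u$, that centered random data are summed more accurately than general data. Hallman and Ipsen (2023) gave bounds to all orders for a summation tree of height $h$, with a factor exponential in $hu^2$. Closest to our question, Sao et al. (2026) give an exact variance recurrence and solve a model of it. For centered data and $hu^2\to0$, their model ranks sequential summation last and balanced summation first. Our interest is in large $hu^2$, where rounding noise exceeds the noise in the data and these expansions no longer apply.

**Approximate Counting.** When every input equals one, natural compression along a ring is the counter of Morris (1978). Versions with a mantissa (Csűrös, 2010) and with merging (Steele and Tristan, 2016) have bounded relative variance. Counters involve no cancellation, whereas the benefit of averaging comes entirely from cancellation.

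**Summary of Contributions.**

**• A law of large numbers for every topology.** With $m$ mantissa bits, every aggregation tree is worth at least a constant times $4^m\log(1+n/4^m)$ workers (Theorem 1). We know of no earlier bound under which the variance on a long ring even tends to zero.

**• Rings are the worst case.** The ring attains this bound for all $m$ and $n$ (Theorem 2). For natural compression we find the exact constant and show that it is the smallest over all trees (Theorem 3).

**• No tree of bounded fan-in keeps linear speedup.** At fixed precision, every such tree loses a power of $n$. We determine the best exponent up to a constant factor (Theorem 4). In particular, the polynomial loss in the bound of Xin et al. is unavoidable for independent Gaussian inputs.

**• Distributed SGD.** We prove a non-convex rate that does not depend on the depth of the network, and show that the speedup on a ring can be merely logarithmic (Theorem 5).

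| Topology | Guarantee from the composition theorem | This paper |
|---|---|---|
| Best binary tree | $\Omega(n^{0.83})$ | at most $n^{1-c}$ |
| $r$ stages of rings, $n=q^r$ | $n(8/9)^{r(q-1)+1}$ | $\sim\frac{4\pi}3(2\log_2q)^{2r-1}$ |
| Ring | $n(8/9)^n$ | $\sim\frac{8\pi}3\log_2n$ |
| Worst tree | $n(8/9)^n$ | $\sim\frac{8\pi}3\log_2n$ |

*Table 1: Effective number of workers (Definition 3) under natural compression with Gaussian noise.*

Throughout, $c$ and $K$ denote positive absolute constants whose values may change from line to line. Proofs are in the appendix.

## 2 Natural Aggregation

**Definition 1 (Rounding).** Fix an integer $m\ge0$ and let $u=2^{-m}$. The *grid* is

$$\mathbb F=\{0\}\cup\{\pm2^e(1+ju):e\in\mathbb Z,\ j=0,\dots,2^m-1\}.$$

A *cell* is a closed interval between consecutive nonzero grid points. The operator $\mathcal C$ fixes every grid point. It sends any other $t$ to a random endpoint of its cell, with $\mathrm E\,\mathcal C(t)=t$. All roundings use independent randomness.

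For $m=0$ this is $\mathcal C_{\rm nat}$. If $t$ lies in a cell of length $\Delta$, then

$$u|t|/2\le\Delta\le u|t|.\tag2$$

**Definition 2 (Aggregation tree).** Let $\mathcal T$ be a rooted tree with leaves $1,\dots,n$ in which every inner node has at least two children. Its *fan-in* is the largest number of children of a node. Leaf $i$ outputs $\mathcal C(g_i)$. An inner node adds the outputs of its children exactly and applies $\mathcal C$. We write $X_v$ for the output of node $v$ and $X_{\mathcal T}$ for the output of the root.

Vectors are aggregated coordinate by coordinate, so we take scalar inputs until Section 5.

**Definition 3 (Effective number of workers).** For i.i.d. centered inputs of variance $\sigma^2\in(0,\infty)$, define $N(\mathcal T)$ by

$$\operatorname{Var}(X_{\mathcal T}/n)=\sigma^2/N(\mathcal T).$$

Exact arithmetic gives $N=n$, and we speak of linear speedup when $N=\Omega(n)$. The worst case turns out to be governed by

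$$N_*:=4^m\log_2\Big(1+\frac n{4^m}\Big).$$

**Theorem 1.** *Let $g_1,\dots,g_n$ be independent with finite variances. Put $\sigma^2=\frac1n\sum_i\operatorname{Var}g_i$ and $\mu=\frac1n\sum_i|\mathrm Eg_i|$. For every aggregation tree, $\mathrm EX_{\mathcal T}=\sum_i\mathrm Eg_i$ and*

$$\operatorname{Var}(X_{\mathcal T}/n)\le K\Big(\frac{\sigma^2}{N_*}+u\sigma\mu+u\mu^2\Big).\tag3$$

*In particular, $N(\mathcal T)\ge cN_*$ for every noise law.*

Thus every topology has linear speedup up to $n=4^m$. Beyond that point, the guarantee gains order $4^m$ workers each time $n$ doubles. Even with no mantissa, the computed average of centered inputs tends to zero in mean square, whatever the order of summation.

**Why a logarithm appears.** When numbers of magnitudes $x\ge y$ and random signs are added, the expected magnitude of the result is $x$. So an amount $y$ has cancelled. For a function growing like $|t|\log|t|$, the subsequent rounding costs at most $uy$, and this cost can be charged to the cancellation. The $|t|\log|t|$ moment therefore grows at most linearly in $n$. This forces the first absolute moment to be of order at most $n/\log n$, and the first moments control the variance.

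## 3 Rings

In ring all-reduce, each coordinate is accumulated along a path. We write $\mathcal R_n$ for the corresponding tree, whose successive partial sums are

$$X_1=\mathcal C(g_1),\qquad X_j=\mathcal C\big(X_{j-1}+\mathcal C(g_j)\big).$$

**Theorem 2.** *If the inputs are i.i.d. $\mathcal N(\mu,\sigma^2)$, then for all $m$ and $n$,*

$$\operatorname{Var}(X_{\mathcal R_n}/n)\ge c\Big(\frac{\sigma^2}{N_*}+u\sigma|\mu|\Big).$$

*The same holds if each worker adds its own input without first rounding it.*

So the first two terms of (3) are sharp. The third is the usual error of an approximate counter: for $m=0$ and $g_i\equiv1$, the variance of $X_n$ is $(n-1)(n-2)/2$. For natural compression we can also identify the leading constant.

**Theorem 3.** *Let $m=0$. Fix a symmetric input law with variance $\sigma^2\in(0,\infty)$, and let $\kappa=\sigma^2/(\mathrm E|g_1|)^2$. As $n\to\infty$,*

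$$N(\mathcal R_n)\ \sim\ \min_{\mathcal T}N(\mathcal T)\ \sim\ \frac{16}3\,\kappa\log_2n,$$

*where the minimum is over all aggregation trees with $n$ leaves.*

Here $\kappa=1$ for random signs and $\kappa=\pi/2$ for Gaussian noise. The proof also covers a torus in which the reduction runs along one axis after another.

**Corollary 1.** *In the setting of Theorem 3, fix $r$ and let $n=q^r$. Aggregate in $r$ stages, each of which combines disjoint groups of $q$ values by a ring. As $q\to\infty$, the effective number of workers is asymptotic to $\frac83\kappa(2\log_2q)^{2r-1}$.*

A two-dimensional torus is thus worth order $\log^3n$ workers, and a three-dimensional one order $\log^5n$.

## 4 Trees of Bounded Fan-in

We now turn to the best topology. The factor $9/8$ is a worst case for one rounding, and many sums of grid points need no rounding at all. One might hope that a well-chosen tree avoids compounding losses. The next theorem rules this out.

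**Theorem 4.** *Let $k\ge2$. For centered Gaussian inputs, every aggregation tree of fan-in at most $k$ satisfies*

$$N(\mathcal T)\le n^{1-c\,4^{-m}/\ln k}.$$

*Conversely, for every noise law, a tree of height at most $\lceil\log_kn\rceil$ satisfies*

$$N(\mathcal T)\ge\tfrac{16}{25}\,n^{1-4^{-m}/(4\ln k)}.$$

**The precision needed for linear speedup.** By Theorems 1, 2 and 4, $N=\Omega(n)$ holds for all noise laws if and only if

- $m\ge\frac12\log_2n-O(1)$, on a ring;
- $m\ge\frac12\log_2\log_kn-O(1)$, on the best tree of fan-in at most $k$.

Natural compression itself can therefore keep linear speedup exactly when the fan-in is allowed to be $n^{\Omega(1)}$.

## 5 Distributed SGD

We use the assumptions of Horváth et al. (2019). The function $f$ in (1) is $L$-smooth, and $F_0=f(x^0)-\inf f$ is finite. Given the iterate, the stochastic gradients are independent and unbiased, and

$$\frac1n\sum_i\mathrm E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2,\qquad\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2.$$

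The method is $x^{t+1}=x^t-\eta_tX^t_{\mathcal T}/n$, where $X^t_{\mathcal T}$ aggregates the vectors $g_i(x^t)$.

**Theorem 5.** *(a) For every tree and every $\varepsilon>0$, a suitable constant step size gives $\frac1T\sum_{t<T}\mathrm E\|\nabla f(x^t)\|^2\le\varepsilon$ whenever*

$$T\ge KLF_0\Big(\frac1\varepsilon+\frac{u\sigma}{\varepsilon^{3/2}}+\frac{\sigma^2/N_*+u\sigma\zeta+u\zeta^2}{\varepsilon^2}\Big).$$

*(b) Let $d=1$, $f_i(x)=x^2/2$ and $x^0\ne0$, with gradient noise $\mathcal N(0,\sigma^2)$, $\sigma>0$. On the ring, every deterministic sequence of step sizes gives*

$$\mathrm E|f'(x^T)|^2\ge\big(|x^0|^{-2}+KN_*T/\sigma^2\big)^{-1}.$$

*With exact averaging, the best step sizes give $(|x^0|^{-2}+nT/\sigma^2)^{-1}$.*

For homogeneous data and small $\varepsilon$, part (a) is the usual rate with $N_*$ in place of $n$. Part (b) shows that this replacement is needed already for a quadratic.

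## 6 Conclusions and Future Work

Under repeated natural compression, centered noise still averages out, but the speed depends heavily on the network. The effective number of workers is linear in $n$ for a single master, a smaller power of $n$ for the best binary tree, and logarithmic for a ring.

Two questions remain open. The first is the exact exponent for the balanced binary tree. The second is whether a nonlinear function of the ring's output, such as its signed exponent, estimates a small mean better than the output itself.

# Appendix

## A Details and Proofs for Sections 2 and 3

### A.1 Notation and Standard Facts

Let $\rho(t)$ be the distance from $t$ to $\mathbb F$, and let $V(t)=\operatorname{Var}\mathcal C(t)$. In a cell of length $\Delta$ we have $V=\rho(\Delta-\rho)$, so (2) gives

$$\tfrac14u|t|\rho(t)\le V(t)\le u|t|\rho(t),\qquad V(t)\le\tfrac14u^2t^2.\tag4$$

Rounding never reverses a sign, so $\mathrm E|\mathcal C(t)|=|t|$.

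Write $X\preceq Y$ (convex order) if $\mathrm Eh(X)\le\mathrm Eh(Y)$ for all convex $h$. This order is preserved by mixtures and by independent sums. For equal means, it is equivalent to $\mathrm E(X-y)_+\le\mathrm E(Y-y)_+$ for all $y$ (Shaked and Shanthikumar, 2007, Section 3.A). For symmetric variables it suffices to check $y\ge0$.

If $a=\mathrm E|X|>0$ and $\ell>0$, Jensen's inequality under the measure with density $|X|/a$ gives

$$\mathrm E\big[|X|\ln(1+|X|/\ell)\big]\le a\ln\Big(1+\frac{\mathrm EX^2}{\ell a}\Big).\tag5$$

The letters $Z,Z',Z_i$ denote independent standard normal variables.

### A.2 Three Lemmas

**Lemma 1 (Comparison).** *(a) We have $X\preceq\mathcal C(X)$, and $X\preceq Y$ implies $\mathcal C(X)\preceq\mathcal C(Y)$. Hence, for independent inputs, $X_{\mathcal T}$ increases in convex order when an input does, or when a rounding is inserted. In particular, it increases when $\mathcal T$ is refined to a binary tree.*

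*(b) We have $\mathrm E|X_{\mathcal T}|\le\sum_i\mathrm E|g_i|$. Adding constants $\mu_i$ to independent inputs changes $\mathrm E|X_{\mathcal T}|$ by at most $\sum_i|\mu_i|$.*

*Proof.* The function $t\mapsto\mathrm Eh(\mathcal C(t))$ is the linear interpolant of $h$ on $\mathbb F$. If $h$ is convex, the interpolant is convex and lies above $h$. Induction on the tree gives (a).

The first claim of (b) follows from $\mathrm E|\mathcal C(t)|=|t|$. For the second, consider the distance $\sup|\mathrm Eh(X)-\mathrm Eh(Y)|$ over 1-Lipschitz $h$. It is subadditive over independent sums. Rounding does not increase it, since the interpolant of a 1-Lipschitz function is 1-Lipschitz. Apply induction and take $h=|\cdot|$. ∎

Part (b) reflects the principle of Crandall and Tartar (1980) that monotone, mean-preserving maps are nonexpansive in $L^1$. The next lemma is the main step. It adapts the symmetric two-point inequality behind von Bahr and Esseen (1965) so that cancellation pays for rounding.

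**Lemma 2 (First moment).** *Let the inputs be independent and centered with standard deviations $\sigma_i$. If $A,B>0$, $\sum\sigma_i\le A$ and $\sum\sigma_i^2\le B^2$, then*

$$\mathrm E|X_{\mathcal T}|\le\frac{6uA}{\ln(1+uA/B)}.$$

*Proof.* By Lemma 1(a), we may refine the tree and replace each $g_i$ by $g_i-g_i'$, where $g_i'$ is an independent copy. This multiplies $A$ and $B$ by $\sqrt2$. It therefore suffices to obtain the constant $4$ for binary trees and symmetric inputs. All outputs are then symmetric.

For $\ell>0$ define

$$\Lambda(t)=(\ell+|t|)\ln(1+|t|/\ell)-|t|.\tag6$$

For $t\ge0$ we have $\Lambda'(t)=\ln(1+t/\ell)$ and $\Lambda''(t)=1/(\ell+t)$. For $z,w\ge0$,

$$\Lambda(z)-\Lambda(w)-\Lambda'(w)(z-w)=(\ell+z)\ln\frac{\ell+z}{\ell+w}-(z-w)\le\frac{(z-w)^2}{\ell+w}.$$

Together with (4), this gives

$$\mathrm E\Lambda(\mathcal C(w))\le\Lambda(w)+u\rho(w).\tag7$$

Also, for $x\ge y\ge0$,

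$$\tfrac12\big(\Lambda(x+y)+\Lambda(x-y)\big)\le\Lambda(x)+\Lambda(y).\tag8$$

Indeed, equality holds at $y=0$. By concavity of $\Lambda'$ on $[0,\infty)$, the $y$-derivative of the left side is at most $\frac12\Lambda'(2y)\le\Lambda'(y)$.

Condition on the magnitudes $x\ge y$ of the outputs of the two children of $v$. Their sum has magnitude $x+y$ or $x-y$ with equal probability. Since $x\in\mathbb F$, we have $\rho(x\pm y)\le y$. By (7) and (8), conditionally,

$$\mathrm E|X_v|=x,\qquad\mathrm E\Lambda(X_v)\le\Lambda(x)+\Lambda(y)+uy.$$

So $\Psi(t)=\Lambda(t)+u|t|$ satisfies $\mathrm E\Psi(X_v)\le\Psi(x)+\Psi(y)$.

At a leaf, (7) and $\Lambda(t)\le t^2/(2\ell)$ give $\mathrm E\Psi(\mathcal C(g_i))\le\sigma_i^2/(2\ell)+2u\sigma_i$. Taking $\ell=B^2/(2uA)$, we obtain $\mathrm E\Lambda(X_{\mathcal T})\le3uA$. Finally, convexity gives $\Lambda(t)\ge\Lambda'(B/2)(|t|-B/2)$, so

$$\mathrm E|X_{\mathcal T}|\le\frac B2+\frac{3uA}{\ln(1+uA/B)}\le\frac{4uA}{\ln(1+uA/B)}.\qquad∎$$

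**Lemma 3 (Distance to the grid).** *Let $x,h>0$. On a subset of $[x,x+h]$ of measure at least $h/2$, we have $\rho\ge\delta:=\frac1{16}\min\{h,ux\}$.*

*Proof.* By (2), the interval is covered by at most $2h/(ux)+2$ cells. In each cell, the set where $\rho<\delta$ has measure at most $2\delta$. The total is at most $4\delta h/(ux)+4\delta\le h/2$. ∎

### A.3 Proof of Theorem 1

Unbiasedness follows by induction. By Lemma 1(a), we may assume that the tree is binary. Write $\mu_i=\mathrm Eg_i$ and $\sigma_i^2=\operatorname{Var}g_i$, and let $v',v''$ be the children of $v$. The law of total variance gives

$$\operatorname{Var}X_v=\operatorname{Var}X_{v'}+\operatorname{Var}X_{v''}+\mathrm EV(X_{v'}+X_{v''}).$$

For $x,y\in\mathbb F$ we have $\rho(x+y)\le\min\{|x|,|y|\}$, so $V(x+y)\le2u|x||y|$. By independence,

$$\operatorname{Var}X_{\mathcal T}\le\tfrac54n\sigma^2+\tfrac14u^2n^2\mu^2+2u\sum_v\mathrm E|X_{v'}|\,\mathrm E|X_{v''}|.\tag9$$

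Give leaf $i$ the weight $1+\sigma_i^2/\sigma^2+|\mu_i|/\mu$, with $0/0=0$. Let $W_v\le3n$ be the total weight below $v$. Over the leaves below $v$, the sums of $\sigma_i$, $\sigma_i^2$ and $|\mu_i|$ are at most $\sigma W_v$, $\sigma^2W_v$ and $\mu W_v$, respectively. Lemmas 1(b) and 2 give

$$\mathrm E|X_v|\le(\mu+\sigma)W_v,\qquad\mathrm E|X_v|\le G(W_v),\quad\text{where } G(W)=\mu W+\frac{6\sigma uW}{\ln(1+u\sqrt W)}.$$

The ratio $G(W)/\sqrt W$ is nondecreasing. Let $v''$ be the lighter child. Using the first bound for $v''$ and the second for $v'$, the sum in (9) is at most

$$(\mu+\sigma)\,G(3n)\sum_vW_{v''}\sqrt{W_v/(3n)}.$$

Fix a leaf and list, from the bottom up, the nodes $v$ for which it lies in the subtree of $v''$. The weight $W_v$ at least doubles at each step of this list. Hence the last sum is at most $3n/(1-2^{-1/2})\le11n$.

Since $\ln(1+u\sqrt n)$ is at least $u\ln2$ and at least $\frac12\ln(1+u^2n)$,

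$$G(3n)\le Kn(\mu+\sigma),\qquad uG(3n)\le Kn(u\mu+\sigma/N_*).$$

Apply the first inequality to $u\mu G(3n)$ and the second to $u\sigma G(3n)$. The last term of (9) is then at most $Kn^2(u\mu^2+u\sigma\mu+\sigma^2/N_*)$. As $N_*\le2n$, the other terms obey the same bound. ∎

### A.4 Proof of Theorem 2

Assume $\sigma>0$. Let $S_0=0$ and $S_j=\mathcal C(S_{j-1}+g_j)$. By Lemma 1(a), $S_n\preceq X_{\mathcal R_n}$, so it suffices to treat $S_n$.

**One step.** Let $x\ge0$ and $Y=\mathcal C(x+\sigma Z)$. Given $Z$, the mean of $(Y-x)^2$ is $\sigma^2Z^2+V(x+\sigma Z)$. Lemma 3 on $[x+\sigma,x+2\sigma]$ and (4) yield

$$\mathrm E\big[(Y-x)^2;\,1\le Z\le2\big]\ge c\big(\sigma^2+ux\min\{\sigma,ux\}\big)\ge c(\sigma^2+u\sigma x).\tag{10}$$

Negative $x$ is handled by symmetry. Apply this with $x=S_{j-1}+\mu$, and use $\mathrm E|S_j|\le\mathrm E|S_{j-1}+\mu|+\sigma$. Since $S_j-j\mu$ is a martingale,

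$$\operatorname{Var}S_n\ge c\sum_{j=1}^n\big(\sigma^2+u\sigma\,\mathrm E|S_j|\big).\tag{11}$$

**The first moment for $\mu=0$.** Put $a_j=\mathrm E|S_j|$, and take $\Lambda$ from (6) with $\ell=\sigma/u$. On the event in (10) we have $0\le Y\le2x+4\sigma$, so $\Lambda''\ge1/(5(\ell+x))$ between $x$ and $Y$. Off this event, the Taylor remainder of $\Lambda$ at $x$ is nonnegative. As $\mathrm EY=x$,

$$\mathrm E\Lambda(Y)-\Lambda(x)\ge c\,\frac{\sigma^2+u\sigma x}{\ell+x}=cu\sigma.$$

Therefore $\mathrm E\Lambda(S_j)\ge cu\sigma j$.

Let $z=u\sqrt j$. Lemma 1(a) gives $a_j\ge\sigma\sqrt{2j/\pi}$. Theorem 1 and $\ln(1+z^2)\ge z^2/(1+z^2)$ give $\mathrm ES_j^2\le K\sigma^2j(1+z^2)$. Since $\Lambda(t)\le|t|\ln(1+|t|/\ell)$, inequality (5) implies

$$cu\sigma j\le a_j\ln\big(1+Kz(1+z^2)\big)\le Ka_j\ln(1+z).$$

So $a_j\ge cu\sigma j/\ln(1+u\sqrt n)$ for $j\le n$.

**General $\mu$.** By Jensen's inequality and Lemma 1(b),

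$$\mathrm E|S_j|\ge\max\{j|\mu|,\ a_j-j|\mu|\}\ge\tfrac13(a_j+j|\mu|).$$

Substituting in (11),

$$\operatorname{Var}(S_n/n)\ge c\Big(\frac{\sigma^2}n+\frac{u^2\sigma^2}{\ln(1+u\sqrt n)}+u\sigma|\mu|\Big).$$

The first term is at least $c\sigma^2/N_*$ when $u^2n\le1$, and the second is when $u^2n\ge1$. ∎

The order $j/\log j$ of $a_j$ also appears for critical branching processes with immigration only at zero (Foster, 1971). That analogy suggested the result, but the proof does not rely on it.

### A.5 Proof of Theorem 3 and Corollary 1

Put $\nu=\mathrm E|g_1|$ and $\lambda=\log_2n$. For the corollary, we allow the symmetric input law to depend on $n$, provided that $\log\kappa=o(\lambda)$. We prove

$$\mathrm E|X_{\mathcal R_n}|\sim\frac{\nu n}{2\lambda},\qquad\mathrm EX_{\mathcal R_n}^2\sim\max_{\mathcal T}\mathrm EX_{\mathcal T}^2\sim\frac{3\nu^2n^2}{16\lambda}.\tag{12}$$

By Lemma 1(a), it suffices to consider binary trees. A leaf output $Y$ has $\mathrm E|Y|=\nu$ and $\mathrm EY^2\le2\sigma^2$.

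**One node.** Condition on the magnitudes $x\ge y$ of the children's outputs. There are two cases.

- If $y\le x/2$ and $x>0$, then $|X_v|$ equals $2x$ with probability $y/(2x)$, equals $x/2$ with probability $y/x$, and equals $x$ otherwise.
- If $y=x$, then $|X_v|$ equals $2x$ or $0$ with equal probability.

The conditional second moments are $x^2+\frac34xy$ and $2x^2$, respectively. In both cases,

$$x^2+\tfrac34xy\le\mathrm EX_v^2\le x^2+y^2+\tfrac34xy.\tag{13}$$

For a power of two $\ell$, replace the functions of Lemma 2 by

$$\Lambda(t)=\sum_{i\ge0}(|t|-2^i\ell)_+,\qquad\Psi(t)=\Lambda(t)+|t|/2.$$

For every integer $J\ge1$,

$$J(|t|-2^J\ell)\le\Lambda(t)\le\min\Big\{\frac{t^2}{2\ell},\ |t|\big(1+\log_2(1+|t|/\ell)\big)\Big\}.\tag{14}$$

In the first case, every term of $\Lambda$ is affine on $[x/2,2x]$, except possibly the one with $2^i\ell=x$, whose mean is $y/2$. In the second case, $\frac12\Lambda(2x)=\Lambda(x)+(x-\ell/2)_+$. The last term vanishes for $x\le\ell/2$ and is at most $\Lambda(x)+x/2$ for $x\ge\ell$. Since $\mathrm E|X_v|=x$, both cases give

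$$\mathrm E\Psi(X_v)\le\Psi(x)+\Psi(y).\tag{15}$$

**Upper bounds.** Choose $\ell\in[\lambda\kappa\nu,2\lambda\kappa\nu)$. If $v$ has $n_v$ leaves below it, then (14) and (15) give $\mathrm E\Lambda(X_v)\le n_v\nu(\frac12+\frac1\lambda)$. Take $J=\lfloor\log_2(n/(\kappa\lambda^5))\rfloor$. Then $J\sim\lambda$ and $2^J\ell\le2\nu n/\lambda^4$. By (14),

$$\mathrm E|X_v|\le(1+o(1))\frac{\nu n_v}{2\lambda}\qquad\text{uniformly for }n_v\ge n/\lambda^2.\tag{16}$$

By (13),

$$\mathrm EX_{\mathcal T}^2\le2n\sigma^2+\tfrac34\sum_v\mathrm E|X_{v'}|\,\mathrm E|X_{v''}|.\tag{17}$$

Each pair of leaves is separated at exactly one node, so $\sum_vn_{v'}n_{v''}=\binom n2$. If the larger child of $v$ has at least $n/\lambda^2$ leaves, use (16) for it and Lemma 1(b) for the other child. These nodes contribute at most $(1+o(1))\nu^2n^2/(4\lambda)$ to the sum.

Every remaining node has fewer than $2n/\lambda^2$ leaves. Together these nodes separate at most $n^2/\lambda^2$ pairs, so they contribute at most $\nu^2n^2/\lambda^2$. Since $n\sigma^2=o(\nu^2n^2/\lambda)$, the upper bounds in (12) follow.

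**Lower bounds.** Now choose $\ell\in(\nu/(2\lambda),\nu/\lambda]$. Consider a step of the ring from $x\in\mathbb F$ to $\mathcal C(x+Y)$, starting at $X_0=0$. Every term of $\Psi$ is convex, so none decreases in mean.

- If $|x|\ge\ell$, the term with $2^i\ell=|x|$ increases in mean by at least $\mathrm EY_+=\nu/2$.
- If $|x|<\ell$, the term $|t|/2$ increases in mean by at least $\nu/2-\ell$.

Hence $\mathrm E\Psi(X_j)\ge j\nu(\frac12-\frac1\lambda)$.

The numbers $a_j=\mathrm E|X_j|$ are nondecreasing, with $a_1=\nu$. By (17), $\mathrm EX_j^2\le2j\sigma^2+j\nu a_j$, and so $\mathrm EX_j^2/(\ell a_j)\le6\kappa n\lambda$. Now (5) and (14) give

$$\mathrm E\Psi(X_j)\le a_j\big(\tfrac32+\log_2(1+6\kappa n\lambda)\big)=(1+o(1))\lambda a_j.$$

Thus $a_j\ge(1-o(1))\nu j/(2\lambda)$, uniformly for $j\le n$. By (13),

$$\mathrm EX_n^2\ge\tfrac34\nu\sum_{j<n}a_j\ge(1-o(1))\frac{3\nu^2n^2}{16\lambda}.$$

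This proves (12), and with it Theorem 3.

**Several stages.** The outputs of stage $i$ are i.i.d., symmetric and on the grid. Let $\nu_i$ and $\sigma_i^2$ be their first absolute moment and variance, with $\nu_0=\nu$. By (12),

$$\nu_i\sim\frac{\nu_{i-1}q}{2\log_2q},\qquad\sigma_i^2\sim\frac{3\nu_{i-1}^2q^2}{16\log_2q}.$$

In particular $\sigma_i^2/\nu_i^2\sim\frac34\log_2q$, so (12) applies to the next stage as well. After $r$ stages, $N=\sigma^2q^{2r}/\sigma_r^2\sim\frac83\kappa(2\log_2q)^{2r-1}$. ∎

## B Details and Proofs for Section 4

We show that every output dominates, in convex order, a Gaussian with a random scale $M$. We arrange that $\mathrm EM^p$ is superadditive along the tree for some $p<2$. The variance then grows at least like $n^{2/p}$.

Let $\gamma_a$ be the density of $aZ$, let $\gamma=\gamma_1$, and put $\Pi(y)=\mathrm E(Z-y)_+$. The two lemmas below use only the symmetry of the grid and (2). They therefore hold for every dilation of the grid, and we may rescale in their proofs.

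### B.1 Two Lemmas Needed for the Proof of Theorem 4

**Lemma 4 (Gain from one rounding).** *Let $a,b>0$, $a^2+b^2=1$ and $s=ab$. For $y\ge0$,*

$$\mathrm E\big(\mathcal C(aZ)+bZ'-y\big)_+-\Pi(y)\ge c\min\{s,\,u(a^2y+s)\}^2\,\gamma(y)\,e^{cus^2y^2}.$$

*Proof.* The left side equals $\int D(t)\gamma_b(y-t)\,dt$, where

$$D(t)=\int\big[\mathrm E(\mathcal C(x)-t)_+-(x-t)_+\big]\gamma_a(x)\,dx.$$

The bracket is nonnegative. Suppose $t>0$ and $\rho(t)\ge\delta>0$, so that the cell of $t$ is $[t-\alpha,t+\beta]$ with $\alpha,\beta\ge\delta$. At $x=t-w$ with $\delta/2\le w\le\delta$, the bracket equals $(\alpha-w)\beta/(\alpha+\beta)\ge(\delta-w)/2$. As $\delta\le t$,

$$D(t)\ge\frac{\delta^2}{16}\gamma_a(t-\delta/2)\ge\frac{\delta^2}{16}\gamma_a(t)\,e^{\delta t/(4a^2)}.\tag{18}$$

Choose

$$h=s+2^{-9}us^2y,\qquad I=[a^2y+h,\ a^2y+2h],\qquad\delta=\tfrac1{16}\min\{h,\,u(a^2y+h)\}.$$

By Lemma 3, inequality (18) holds on a subset of $I$ of measure at least $s/2$. Moreover,

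$$\delta\ge\tfrac1{16}\min\{s,\,u(a^2y+s)\},\qquad\delta\ge2^{-13}us^2y,$$

where the second bound uses $s\le a$. For $t\in I$ it follows that

$$\frac{\delta t}{4a^2}\ge2^{-15}us^2y^2,\qquad\frac{(t-a^2y)^2}{2s^2}\le\frac{2h^2}{s^2}\le4+2^{-16}us^2y^2.$$

Use the identity $\gamma_a(t)\gamma_b(y-t)=\gamma(y)\gamma_s(t-a^2y)$ and integrate over that subset. ∎

**Lemma 5 (Comparison with Gaussians).** *There are absolute constants $c_1,c_2\in(0,\frac12]$ with the following properties.*

*(a) If $0\le a\le b$, then $\mathcal C(aZ)+bZ'\succeq\sqrt{b^2+(1+c_1u^2)a^2}\;Z$.*

*(b) Let $0\le b\le a$, $0\le\tau\le c_2u^2$ and $p=2-\tau$. There is a finitely valued $M\ge0$, independent of $Z$, such that*

$$\mathcal C\big(\mathcal C(aZ)+bZ'\big)\succeq MZ,\qquad\mathrm EM^p\ge a^p+(1+c_2u^2)b^p.$$

*Proof.* By Lemma 1(a), we may assume $a,b>0$.

(a) Rescale so that $a^2+b^2=1$. Then $s^2\ge a^2/2$, so the gain in Lemma 4 is at least $cu^2a^2\gamma(y)e^{cua^2y^2}$. On the other hand, for $\theta\ge0$,

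$$\mathrm E(\sqrt{1+\theta}\,Z-y)_+-\Pi(y)=\frac12\int_1^{1+\theta}\gamma_{\sqrt w}(y)\,dw\le\frac\theta2\gamma(y)e^{\theta y^2/2}.$$

Take $\theta=c_1u^2a^2$ with $c_1$ small enough.

(b) For $0<\theta\le\frac12$, let $M_\theta$ equal $0$ with probability $\theta$ and $1/(1-\theta)$ otherwise. Since $p\ge\frac32$,

$$\mathrm EM_\theta^p=(1-\theta)^{1-p}\ge1+\theta/2.\tag{19}$$

For $y\ge0$ we have $\mathrm E(M_\theta Z-y)_+=\Pi((1-\theta)y)$. The tail bound $\Pr(Z>x)\le\min\{2,1/x\}\gamma(x)$ for $x\ge0$ gives

$$\mathrm E(M_\theta Z-y)_+-\Pi(y)\le2\theta\min\{y,1\}\,\gamma((1-\theta)y)\le2\theta\min\{y,1\}\,\gamma(y)e^{\theta y^2}.\tag{20}$$

*Case 1: $b\ge10^{-6}ua$.* Rescale so that $a^2+b^2=1$. Then $a^2\ge\frac12$ and $s\ge b/\sqrt2\ge cu$. Hence $us^2\ge cu^2b$ and

$$\min\{s,\,u(a^2y+s)\}^2\ge cu^2\min\{1,y+b\}^2\ge cu^2b\min\{y,1\}.$$

By Lemma 4 and (20), $\mathcal C(aZ)+bZ'\succeq M_\theta Z$ for $\theta=c_3u^2b$, with an absolute constant $c_3>0$. The outer rounding preserves this inequality.

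For $0<x\le1$ we have $x^p-x^2\le\tau x^p\ln(1/x)$. Also $b^{3/2}\ln(1/b)\le b$ and $\ln(1/a)\le b^2$. Therefore

$$a^p+(1+c_2u^2)b^p\le1+2\tau b+c_2u^2b\le1+3c_2u^2b.$$

By (19), the claim holds if $c_2\le c_3/6$.

*Case 2: $b<10^{-6}ua$.* Rescale so that $a=1$, and put $Y=\mathcal C(\mathcal C(Z)+bZ')$. Let $y>0$ be a grid point, and let $\Delta\ge uy/2$ be the length of the cell below it. Integrating over the lower half of that cell gives

$$\Pr(\mathcal C(Z)=y)\ge\frac\Delta8\gamma(y-\Delta/2)\ge\frac{uy}{16}\gamma((1-u/4)y).$$

Condition on $\mathcal C(Z)$, and use Jensen's inequality when it differs from $y$. We get

$$\mathrm E(Y-y)_+\ge\mathrm E(\mathcal C(Z)+bZ'-y)_+\ge\Pi(y)+\frac b{\sqrt{2\pi}}\Pr(\mathcal C(Z)=y).$$

For $\theta=ub/100$, the first inequality in (20) now gives $\mathrm E(Y-y)_+\ge\mathrm E(M_\theta Z-y)_+$. The left side is affine in $y$ on each cell, because $Y\in\mathbb F$, while the right side is convex. So the inequality extends to all $y>0$, and by continuity to $y=0$. Thus $Y\succeq M_\theta Z$.

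Finally, $\tau\le\min\{\frac12,u\}$ and $u^{-u}<2$, so $b^{p-1}\le10^{-3}u\cdot u^{-u}\le u/500$. By (19),

$$\mathrm EM_\theta^p\ge1+ub/200\ge1+2b^p.\qquad∎$$

### B.2 Proof of Theorem 4

Let $\tau=cu^2/\ln k$ and $p=2-\tau$. Choose $c$ so small that

$$\tau\le c_2u^2,\qquad k^\tau=e^{cu^2}\le1+\min\{c_1/2,\,c_2\}u^2.$$

**One node.** We claim that for $a_1\ge\dots\ge a_k\ge0$ there is a finitely valued $M\ge0$, independent of $Z$, with

$$\mathcal C\Big(\sum_i\mathcal C(a_iZ_i)\Big)\succeq MZ,\qquad\mathrm EM^p\ge\sum_ia_i^p.\tag{21}$$

Put $b=(\sum_{i\ge2}a_i^2)^{1/2}$. By Lemma 1(a), we may omit any roundings on the left.

If $b\ge a_1$, omit the outer rounding and the rounding of the first term. Apply Lemma 5(a) for $i=2,\dots,k$ in turn. This is allowed because the accumulated Gaussian has scale at least $a_1\ge a_i$. We obtain a constant $M$ with

$$M^2=a_1^2+(1+c_1u^2)b^2\ge k^\tau\sum_ia_i^2.$$

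As $p\ge1$, Hölder's inequality gives $M^p\ge k^{\tau/2}(\sum_ia_i^2)^{p/2}\ge\sum_ia_i^p$.

If $b<a_1$, omit the roundings of the terms $i\ge2$ and apply Lemma 5(b). This suffices because $\sum_{i\ge2}a_i^p\le k^{\tau/2}b^p\le(1+c_2u^2)b^p$.

**The tree.** We show by induction that $X_v\succeq M_vZ$ for a finitely valued $M_v\ge0$, independent of $Z$, with $\mathrm EM_v^p\ge n_v\sigma^p$. At a leaf, take $M_v=\sigma$.

For a child $w$ of $v$, the output is on the grid, so Lemma 1(a) gives $X_w=\mathcal C(X_w)\succeq\mathcal C(M_wZ_w)$. Take these comparison variables independent, condition on the scales $M_w$, and apply (21). Averaging over the scales gives $\mathrm EM_v^p\ge\sum_w\mathrm EM_w^p$, which completes the induction.

At the root,

$$\mathrm EX_{\mathcal T}^2\ge\mathrm EM^2\ge(\mathrm EM^p)^{2/p}\ge\sigma^2n^{2/p}\ge\sigma^2n^{1+\tau/2}.$$

This is the first assertion.

**The converse.** This is the composition argument used by Xin et al. (2023). By (4), a tree of height $h\le\lceil\log_kn\rceil$ has

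$$\mathrm EX_{\mathcal T}^2\le(1+u^2/4)^{h+1}n\sigma^2\le\tfrac{25}{16}\,\sigma^2n^{1+u^2/(4\ln k)}.\qquad∎$$

## C Details and Proofs for Section 5

### C.1 Proof of Theorem 5(a)

Condition on the iterate $x$ and apply Theorem 1 to each coordinate $j$, with parameters $\sigma_{(j)}$ and $\mu_{(j)}$. These satisfy

$$\sum_j\sigma_{(j)}^2\le\sigma^2,\qquad\sum_j\mu_{(j)}^2\le\frac1n\sum_i\|\nabla f_i(x)\|^2\le\|\nabla f(x)\|^2+\zeta^2.$$

Sum (3) over $j$, using the Cauchy–Schwarz inequality and $\|\nabla f\|\le\sqrt\varepsilon+\|\nabla f\|^2/\sqrt\varepsilon$. This gives $\mathrm E\|X_{\mathcal T}/n\|^2\le\alpha+\beta\|\nabla f(x)\|^2$, where

$$\alpha=K\big(\sigma^2/N_*+u\sigma\zeta+u\zeta^2+u\sigma\sqrt\varepsilon\big),\qquad\beta=K\big(1+u\sigma/\sqrt\varepsilon\big).$$

The rest is the standard descent argument. For $\eta\le1/(L\beta)$, smoothness and unbiasedness give

$$\mathrm Ef(x^{t+1})\le\mathrm Ef(x^t)-\tfrac\eta2\mathrm E\|\nabla f(x^t)\|^2+\tfrac12L\eta^2\alpha.$$

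Hence $\frac1T\sum_{t<T}\mathrm E\|\nabla f(x^t)\|^2\le2F_0/(\eta T)+L\eta\alpha$. With $\eta=\varepsilon/(L(2\alpha+\varepsilon\beta))$, this is at most $\varepsilon$ once $T\ge4LF_0(2\alpha+\varepsilon\beta)/\varepsilon^2$. ∎

### C.2 Proof of Theorem 5(b)

Let $e_t=\mathrm E(x^t)^2$. By Theorem 2, the gradient estimate has conditional variance at least $w=c\sigma^2/N_*$ at every iterate. Therefore

$$e_{t+1}\ge(1-\eta_t)^2e_t+\eta_t^2w\ge(1/e_t+1/w)^{-1}.$$

Iterating gives the lower bound. With exact averaging, take $w=\sigma^2/n$. Both inequalities are then equalities for $\eta_t=e_t/(e_t+w)$. ∎

## D Limitations and Extensions

As in the original definition of $\mathcal C_{\rm nat}$, the exponent range is unbounded. The tree is fixed in advance, roundings are independent, and nodes keep no state between iterations. Our lower bounds do not cover error feedback, correlated rounding or nonlinear decoding.

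The exact constant in Theorem 3 is proved only for symmetric noise and $m=0$. The constant that our proof gives in the exponent of Theorem 4 is very small. We do not claim that the terms of Theorem 5(a) containing $u\sigma$ or $\zeta$ are optimal as iteration counts.

Theorem 1 needs only independence and finite variances. It therefore also applies when each worker first uses its own unbiased compressor of finite variance, such as sparsification or natural dithering, with the added variance included in $\sigma^2$.
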